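\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imm}{Imm}

\begin{document}

\title{Exact Bandwidth Thresholds for\\ Over-the-Air Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes holds one sample, and the nodes share $s$ uses of a Gaussian multiple-access channel. For Gaussian and Bernoulli means, one use per parameter is known to give the centralized error rate. We find the exact number of uses required in every regular parametric model. It is the least $D$ such that some $D$ moments of the sample immerse the parameter space in $\R^D$, and it can be twice the number of parameters. With $D$ uses, a hybrid scheme has error $O(n^{-1/2})$ at any fixed confidence. With fewer, every scheme loses a power of $n$, even if its encoders are discontinuous, privately randomized and different at each node. For principal component analysis, $D$ is the immersion dimension of real projective space: a principal direction takes exactly $8$ uses in $\R^8$ and exactly $15$ in $\R^9$. We also find two further thresholds. Asymptotic efficiency is possible if and only if the model lies in an exponential family of order at most $s$. A smooth functional of an unknown density can be estimated at the root-$n$ rate if and only if its influence functions span at most $s$ dimensions. Thus least squares with $k$ features takes exactly $k(k+3)/2$ uses, and no fixed number of uses gives a polynomial rate for the median.
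\end{abstract}

\begin{IEEEkeywords}
over-the-air learning, statistical estimation, immersion dimension, asymptotic efficiency
\end{IEEEkeywords}

\section{Introduction}

A wireless channel adds the signals sent into it, and many statistical estimators begin by adding their data. Lee, Barnes and \"Ozg\"ur \cite{lbo} made this coincidence precise in a minimax setting. They showed that $d$ uses of a Gaussian multiple-access channel (MAC) suffice to estimate a $d$-dimensional Gaussian or Bernoulli mean with risk $O(1/n)$. Schemes that first deliver each node's bits reliably have risk $\Omega(1/\log n)$.

In both of these models, the parameter is itself the mean of the sample. The authors of \cite{lbo} asked whether other estimation problems can benefit in the same way, and what can be done with fewer channel uses than parameters. These questions lead to a more general one: given a statistical problem, how many channel uses does the server need in order to do as well as if it held the samples? We answer it in three forms.

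First, and principally, we determine when the root-$n$ rate is attainable in an arbitrary regular parametric model. The threshold is the least $D$ for which some statistic $T$ with values in $\R^D$ makes $\theta\mapsto\E_\theta T$ an \emph{immersion}, that is, a map whose derivative is everywhere injective. The moments $\E_\theta T$ need not identify $\theta$. We always have $d\le D\le 2d$. In natural models, $D$ is the immersion dimension of the parameter manifold in the sense of differential topology.

Second, we determine when the centralized constant is attainable as well. This happens exactly for subfamilies of exponential families of order at most $s$. The result is a counterpart, for the Gaussian MAC, of the Pitman--Koopman--Darmois theorem \cite{koopman}.

Third, we drop the parametric model and consider a smooth functional of an unknown density. The root-$n$ threshold is the dimension $r$ of the span of its influence functions. Polynomial rates, which are the source of the exponential gain in \cite{lbo}, are available if and only if $r$ is finite.

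The main difficulty is the lower bound. Encoders can place several sums at different scales of one real number, so counting dimensions proves nothing. Our main tool shows that every family of encoders nevertheless has an associated $s$-dimensional statistic $T$, such that the server cannot attain root-$n$ accuracy in any direction along which $\E T$ is stationary.

\subsection{Related works}

Analog transmission in sensor networks was studied in \cite{gastpar,gv}. Type-based \cite{mergen} and likelihood-based \cite{marano} multiple access attain asymptotic efficiency by adding indicator vectors or log-likelihoods over the air. The sufficiency halves of our second and third results use the same principle. For the particular case of phase modulation, \cite{tbs} showed that efficiency forces Gaussian sensing noise.

Lower bounds for arbitrary encoders have been obtained by cut-set arguments \cite{gv}, by relating Fisher information to mutual information \cite{lbo,bo}, and in the neighboring problems of parameter modulation \cite{ukm} and optimization \cite{jmt}. The closest structural result we know is that of Razavikia \cite{raz}. It gives conditions under which continuous encoders that compute a function of two moments \emph{exactly and without noise} must transmit both moments. Our encoders need not be continuous, and only statistical accuracy is required of them. Our conclusion is also similar in spirit to the reduction of streaming algorithms to linear sketches in \cite{lnw}.

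Heinosaari, Mazzarella and Wolf \cite{hmw} used the topology of projective spaces to bound the number of measurements in quantum tomography. There the measurement is linear by definition, and it must be an embedding. Here a linear measurement has to be extracted from an arbitrary code, and the threshold is governed by immersions. We know of no earlier determination of the three thresholds for general encoders.

Several ingredients are borrowed. Our scheme combines the decoding of integer sums \cite{ng} with digital-analog superposition \cite{mp}. The lower bound uses Esseen's concentration inequality \cite{tv}, the classical device of splitting a common component off a distribution, and a determinant argument similar to those used for outlier removal \cite{dv}.

\subsection{Structure of paper}

Section~\ref{sec:problem} defines the problem and the thresholds. Section~\ref{sec:ach} states what is achievable, and Section~\ref{sec:comp} compares this with earlier bounds. Section~\ref{sec:low} states the matching lower bounds and evaluates them for specific models. Sections~\ref{sec:pa} and~\ref{sec:pl} contain the proofs, and Section~\ref{sec:conc} concludes.

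\section{Problem Statement}\label{sec:problem}

The samples $U_1,\dots,U_n$ are i.i.d.\ on a space $\mathcal U$. Node $i$ sends $X_i=f_i(U_i,\omega_i)\in\R^s$, where the $\omega_i$ are independent private seeds. The receiver observes
\[
Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,I_s).
\]
A \emph{scheme} consists of measurable encoders $f_i$ and an estimator based on $Y$. It must satisfy $\E|X_i|^2\le sP$ for every node and every distribution in the problem, where $|\cdot|$ is the Euclidean norm.

This is the model of \cite{lbo}, with the noise normalized and private seeds allowed. Our hybrid scheme uses the seeds, and our lower bounds hold with or without them. Schemes may depend on $n$ in any way. The statistical problem, $s$ and $P>0$ are fixed as $n\to\infty$. We write $\mathcal R_n(s)$ for the minimax squared-error risk over all schemes. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the scheme.

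\begin{definition}
The \emph{root-$n$ rate is attainable} with $s$ channel uses if, for every $\delta>0$, there is a $C_\delta$ such that for all large $n$ some scheme has error at most $C_\delta/\sqrt n$ with probability at least $1-\delta$, under every distribution in the problem.
\end{definition}

We consider two kinds of problem. The first is \textbf{parameter estimation}. Let $\Theta\subset\R^m$ be a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. Estimators take values in $\R^m$.

\begin{definition}
A model $\{\mathbb P_\theta:\theta\in\Theta\}$ is \emph{regular} if it has densities $p_\theta$ with respect to some probability measure $\mu$ such that, for some $K\ge1$ and $\kappa\in(0,1]$:
\begin{enumerate}[label=(\roman*)]
\item The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\mu)$ is $C^2$ and injective, with injective derivative. We write its derivative along a tangent vector $v$ as $\frac12(v\cdot S_\theta)\sqrt{p_\theta}$. This defines the score $S_\theta$, which takes values in the tangent space.
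\item $\E_\theta|S_\theta|^4\le K$ for all $\theta$.
\item $p_\theta\ge1/K$ and $\mathbb P_\theta(A)\le K\mu(A)^\kappa$ for all $\theta$ and all events $A$.
\end{enumerate}
\end{definition}

Condition (i) says that the model is smooth and identifiable, and that the Fisher information $I_\theta=\E_\theta S_\theta S_\theta^{\mathsf T}$ is invertible on the tangent space. Condition (iii) is a quantitative form of common support. By H\"older's inequality, its second part holds whenever the $p_\theta$ are bounded in $L^b(\mu)$ for some $b>1$.

For a bounded statistic $T$, the \emph{moment map} $M_T(\theta)=\E_\theta T$ is $C^2$. Its derivative along $v$ is $\E_\theta[T\,(v\cdot S_\theta)]$.

\begin{definition}
The \emph{immersion dimension} $D$ of the model is the least $s$ such that $M_T$ is an immersion for some bounded $T:\mathcal U\to\R^s$. The \emph{exponential order} $F\le\infty$ is the dimension, modulo constants, of the span of the functions $\log(p_\theta/p_{\theta'})$.
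\end{definition}

Thus $F$ is the least order of an exponential family containing the model. We call a sequence of schemes \emph{efficient} if, under every interior $\theta$,
\begin{equation}\label{eq:eff}
\hat\theta-\theta=\frac1n\sum_{i=1}^n I_\theta^{-1}S_\theta(U_i)+o_{\mathbb P}(n^{-1/2}).
\end{equation}
This is the usual characterization of best regular estimators \cite[Lemma 8.14]{vdv}.

The second kind of problem is \textbf{functional estimation}. Fix a probability measure $\mu$. Let $\mathcal G$ be a linear space of bounded functions that is dense in the mean-zero subspace $L^2_0(\mu)$. The unknown density lies in
\[
\mathcal P=\{1+g:\ g\in\mathcal G,\ \|g\|_\infty<1/2\},
\]
and the target is a nonconstant vector $\psi(p)$.

\begin{definition}
The functional $\psi$ is \emph{smooth} if it has influence functions $\varphi_p$, with coordinates in $L^2_0(\mu)$, such that
\[
\frac{d}{dt}\psi(p+tg)\Big|_{t=0}=\int\varphi_p\,g\,d\mu\qquad(p\in\mathcal P,\ g\in\mathcal G),
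\]
where $p\mapsto\varphi_p\in L^2(\mu)$ is bounded, and is continuous on finite-dimensional slices of $\mathcal P$. The \emph{rank} $r\le\infty$ of $\psi$ is the dimension of the span of all coordinates of all the $\varphi_p$.
\end{definition}

\section{Results for Achievability}\label{sec:ach}

An analog scheme sends a multiple of $T(U_i)$ and inverts $M_T$. This requires $M_T$ to be injective. If $M_T$ is only an immersion, the receiver is left with finitely many accurate candidates. We resolve the ambiguity within the same channel uses. A few nodes, chosen by their private seeds, add a large integer-valued layer that locates $\theta$ coarsely. The analog sum fits between consecutive values of that layer.

\begin{theorem}\label{thm:ach}
Every regular model has $d\le D\le\min\{2d,F\}$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $s\ge D$, the root-$n$ rate is attainable. Moreover, $\mathcal R_n(s)=O(n^{-1}\log n)$ when $s>d$, and $\mathcal R_n(s)=O(n^{-1}\log^3n)$ when $s=d$.
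\item If $s\ge D+1$, then $\mathcal R_n(s)=O(1/n)$.
\item For every $s\ge1$, $\mathcal R_n(s)=O(n^{-1/(4d+2)})$.
\item If $s\ge F$, then $\mathcal R_n(s)=O(1/n)$ and there is an efficient sequence of schemes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:achf}
Let $\psi$ be smooth with rank $r<\infty$. Then $\mathcal R_n(s)=O(1/n)$ for $s\ge r$, and $\mathcal R_n(s)=O(n^{-1/(4r)})$ for every $s\ge1$.
\end{theorem}

\section{Comparison to Earlier Lower Bounds}\label{sec:comp}

By Theorem~\ref{thm:ach}(c), every regular model has polynomially decaying risk, even with one channel use. In contrast, the digital lower bounds of \cite{lbo} are of order $1/\log n$.

The standard lower bounds for general schemes cannot tell whether $D$ uses are necessary. For fixed $s$, the bound of \cite[Theorem 3]{lbo} has order $1/(n\log n)$, which is smaller than the centralized risk. The cut-set bound allows the nodes to cooperate and gives a risk of order at least $n^{-2s/d}$. It excludes the root-$n$ rate only when $s<d/2$.

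A simple example shows why Fisher information is the wrong tool. Suppose each node holds two bits $B_i,B_i'$ and sends $aB_i+B_i'/\sqrt n$ in a single channel use, for a constant $a$. The size of $Y$ responds to changes of order $n^{-1/2}$ in the first mean. The residue of $Y$ modulo $a$ responds to changes of the same order in the second. The scheme fails because this residue wraps around, which can be seen only at distances beyond $n^{-1/2}$. Our lower bound therefore works at a larger distance, chosen according to the encoders.

Table~\ref{tab} lists the resulting thresholds. Its entries are verified in Section~\ref{sec:inst}.

\begin{table}[ht]
\centering
\caption{Exact numbers of channel uses}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
problem & dimension of target & root-$n$ rate & efficiency\\ \hline\hline
Gaussian mean in a ball & $d$ & $d$ & $d$\\
Cauchy location in an interval & $1$ & $1$ & $\infty$\\
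principal direction in $\R^3$ & $2$ & $3$ & $5$\\
principal direction in $\R^8$ & $7$ & $8$ & $35$\\
principal direction in $\R^9$ & $8$ & $15$ & $44$\\ \hline
distribution on $k$ symbols & $k-1$ & $k-1$ & \\
least squares, unknown design & $k$ & $k(k+3)/2$ & \\
median & $1$ & $\infty$ & \\ \hline
\end{tabular}
\end{table}

\section{Results for Lower Bounds}\label{sec:low}

\subsection{Main lower bound}

The next theorem does not refer to a model. The order of its quantifiers matters: $T$ depends only on the encoders and on $\mu$, and the same $T$ serves for every base distribution $Q$.

\begin{theorem}\label{thm:main}
Fix $s$, $K\ge1$ and $\kappa\in(0,1]$, and put
\[
c_0=\frac14\Big(\frac{\kappa}{4s+8}\Big)^{2s}.
\]
There is a sequence $\varepsilon_n\to0$, depending only on $(s,K,\kappa)$, for which the following holds. Let $\mu$ be a probability measure, and let the encoders satisfy $\E_\mu|X_i|^2\le K$ for all $i$. Then there are a bounded statistic $T:\mathcal U\to\R^s$ and a length $\eta\le n^{-7/16}$ with the property below. The length is one of $2s$ values determined by $(n,s,\kappa)$.

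Let $(q_t)_{0\le t\le\eta}$ be a measurable family of probability densities, let $Q=q_0\mu$, and suppose that for some function $S$:
\begin{enumerate}[label=(\alph*)]
\item $q_0\ge1/K$, and $Q(A)\le K\mu(A)^\kappa$ for all $A$;
\item $\E_QS=0$, $\E_QS^4\le K$, and $\|\sqrt{q_t}-\sqrt{q_0}\,(1+tS/2)\|_{L^2(\mu)}\le Kt^2$;
\item $\E_Q[TS]=0$.
\end{enumerate}
If $t$ is uniform on $[0,\eta]$ and the samples are drawn from $q_t$, then every estimator $\hat t$ satisfies
\[
\Pr\big(|\hat t(Y)-t|\le n^{-1/2+c_0}\big)\le\varepsilon_n .
\]
\end{theorem}

\subsection{The thresholds are exact}

\begin{theorem}\label{thm:low}
Consider a regular model.
\begin{enumerate}[label=(\alph*)]
\item If $s<D$, then every sequence of schemes has
\[
\sup_\theta\mathbb P_\theta\big(|\hat\theta-\theta|>\tfrac14n^{-1/2+c_0}\big)\to1 .
\]
In particular, $\mathcal R_n(s)=\Omega(n^{-1+2c_0})$.
\item If $s<F$, no sequence of schemes is efficient.
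\end{enumerate}
Hence the root-$n$ rate is attainable if and only if $s\ge D$, and efficiency is attainable if and only if $s\ge F$.
\end{theorem}

\begin{theorem}\label{thm:lowf}
Let $\psi$ be smooth with rank $r$.
\begin{enumerate}[label=(\alph*)]
\item If $s<r$, there is $c>0$ such that every sequence of schemes has $\sup_p\mathbb P_p(|\hat\psi-\psi(p)|>n^{-1/2+c})\to1$.
\item If $r=\infty$, then $\mathcal R_n(s)\ge n^{-o(1)}$ for every $s$.
\end{enumerate}
Hence the root-$n$ rate is attainable if and only if $s\ge r$.
\end{theorem}

None of the three thresholds depends on the power $P$.

\begin{remark}
As in \cite{lbo}, the scheme is fixed before the worst-case distribution is chosen. One could instead allow \emph{shared randomness}, meaning that the scheme is drawn at random and announced to all parties. Then $d$ uses attain the root-$n$ rate in every regular model (Section~\ref{sec:hyb}). So when $d\le s<D$, shared randomness improves the error at fixed confidence by a power of $n$. The threshold $r$ for functionals does not change (Section~\ref{sec:pf}).
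\end{remark}

\subsection{Bounds for specific models}

Let $\Imm(\Theta)$ be the least $s$ such that the manifold $\Theta$ has a smooth immersion in $\R^s$.

\begin{corollary}\label{cor:gauss}
The model $\mathcal N(\theta,I_m)$, with $\theta$ constrained to any $\Theta\subset\R^m$ as in Section~\ref{sec:problem}, is regular. It has $D=\Imm(\Theta)$, and $F$ is the dimension of the affine hull of $\Theta$.
\end{corollary}

For the ball considered in \cite{lbo}, both thresholds equal $d$. They separate in the standard model for principal component analysis.

\begin{corollary}\label{cor:pca}
Fix $k\ge2$ and $\lambda>0$. Let $U\sim\mathcal N(0,I_k+\lambda\theta)$, where $\theta=vv^{\mathsf T}$ for an unknown unit vector $v\in\R^k$. This model is regular, and
\[
D=\Imm(\mathbb{RP}^{k-1}),\qquad F=\frac{k(k+1)}2-1 .
\]
In particular $D=2k-O(\log k)$. Also $D=2k-3$ when $k=2^j+1$ with $j\ge1$, and $D=8$ when $k=8$.
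\end{corollary}

For $k=3$, no three moments identify the principal direction, because $\mathbb{RP}^2$ does not embed in $\R^3$. Three channel uses suffice nonetheless, with a moment map that traces out Boy's surface.

\section{Proofs of Achievability}\label{sec:pa}

\subsection{Moment maps}

We use two elementary consequences of compactness. Immersions of $\Theta$ form an open set in the $C^1$ topology. Also, a $C^1$ immersion is bi-Lipschitz on pairs of points that are close enough, and on all pairs if it is injective, in which case it is an \emph{embedding}.

\begin{lemma}\label{lem:trunc}
If $\sup_\theta\E_\theta|T|^4<\infty$, then $M_T$ is a $C^1$ limit of moment maps of bounded statistics, and its derivative is $\E_\theta[TS_\theta^{\mathsf T}]$.
\end{lemma}

\begin{proof}
Truncations of $T$ converge to $T$ in $L^2(\mathbb P_\theta)$, uniformly in $\theta$. By Cauchy--Schwarz and (ii), their moment maps and the derivatives of those maps converge uniformly.
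\end{proof}

\begin{lemma}\label{lem:whit}
Some bounded statistic $T_*$ of finite dimension has a moment map that is an embedding. For any such $T_*$ and almost every matrix $A$ with $q$ rows, $M_{AT_*}$ is an immersion if $q\ge2d$, and an embedding if $q\ge2d+1$.
\end{lemma}

\begin{proof}
For a unit tangent vector $v$ at $\theta$, the mean of the statistic $\operatorname{sign}(v\cdot S_\theta)$ has positive derivative along $v$. The same holds at all nearby tangent vectors. By compactness, finitely many such statistics give an immersion, which separates all distinct points within some distance $\rho$. Any pair at distance at least $\rho$ is separated by $\one\{p_\theta>p_{\theta'}\}$. By compactness again, finitely many of these indicators separate all such pairs.

The second claim is Whitney's projection argument. The images of the unit tangent vectors form a $C^1$ family of nonzero vectors with $2d-1$ parameters. The chords form such a family with $2d$ parameters. The kernel of almost every $A$ misses any such family with fewer than $q$ parameters.
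\end{proof}

This gives $d\le D\le2d$.

\subsection{The hybrid scheme}\label{sec:hyb}

\emph{Coarse layer.} Let $T'$ be a statistic with coordinates in $[0,1]$, and let $L\le n$ be a positive integer. For each coordinate $j$, node $i$ draws a bit $B_{ij}$ that equals $1$ with probability $(L/n)T'_j(U_i)$. The count $H_j=\sum_iB_{ij}$ is binomial with mean $L\E_\theta T_j'\le L$. Hence $H_j/L$ has variance at most $1/L$, and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\mathbb P_\theta\big(|H_j/L-\E_\theta T_j'|\ge x\big)\le2e^{-Lx^2/3},\qquad 0<x\le1 .
\end{equation}
A group of $\ell$ coordinates is packed into the integer
\[
W_i=\sum_{j=1}^{\ell}(2L)^{j-1}B_{ij}.
\]
If all the counts are below $2L$, they are the base-$2L$ digits of $\sum_iW_i$. Since $\E_\theta W_i^2\le CL^{2\ell-1}/n$, the amplitude
\begin{equation}\label{eq:amp}
a=c\sqrt{n/L^{2\ell-1}}
\end{equation}
satisfies $a^2\E_\theta W_i^2\le P/4$ and $a^2\le nP$ for a suitable $c$.

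\emph{Decoder.} Suppose that $M_T$ is an immersion and that $(M_T,M_{T'})$ is injective. Then there is $x_0\in(0,1]$ such that
\begin{equation}\label{eq:sheet}
\|M_{T'}(\theta)-M_{T'}(\theta')\|_\infty\le2x_0
\quad\Longrightarrow\quad
|\theta-\theta'|\le C|M_T(\theta)-M_T(\theta')| .
\end{equation}
For close pairs this is the immersion property. For the remaining pairs, the values of $(M_T,M_{T'})$ are uniformly separated. If $x_0$ is small, that separation must come from $M_T$.

Given the counts $H$ and an estimate $\hat M$ of $M_T(\theta)$, let $\hat\theta$ minimize $|M_T(\theta')-\hat M|$ subject to $\|M_{T'}(\theta')-H/L\|_\infty\le x_0$. If no $\theta'$ is feasible, output a fixed point of $\Theta$. Whenever the true $\theta$ is feasible, \eqref{eq:sheet} gives
\begin{equation}\label{eq:dec}
|\hat\theta-\theta|\le C|\hat M-M_T(\theta)| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(a)--(c)]
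(a) Take $\ell=1$ if $s>d$ and $\ell=2$ if $s=d$, so that $(1+\ell)s\ge2d+1$. Choose a bounded $T^0$ with values in $\R^s$ whose moment map is an immersion, and append its coordinates to $T_*$. Then $(T^0,0)\in\R^s\times\R^{\ell s}$ is a linear image of $T_*$. By Lemma~\ref{lem:whit}, a small perturbation of this linear map gives a pair $(T,T')$ for which $M_T$ is an immersion and $(M_T,M_{T'})$ is injective. Rescale affinely so that all coordinates lie in $[0,1]$.

Split $T'$ into $s$ groups of $\ell$ coordinates, with packed integers $W_{i1},\dots,W_{is}$. In channel use $u$, node $i$ sends
\[
X_{iu}=a\Big(W_{iu}+\frac{T_u(U_i)}{4n}\Big).
\]
This meets the power constraint. With $\bar T=n^{-1}\sum_iT(U_i)$, we have
\[
\frac{Y_u}{a}=\sum_iW_{iu}+\frac{\bar T_u}4+\frac{Z_u}a .
\]
Let $\mathcal A$ be the event that $\|Z\|_\infty<a/4$ and $\|H/L-M_{T'}(\theta)\|_\infty<x_0$. On $\mathcal A$, rounding $Y/a$ recovers $H$, and four times the remainder is $\hat M=\bar T+4Z/a$. By \eqref{eq:bern}, \eqref{eq:amp} and \eqref{eq:dec},
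\[
\mathbb P_\theta(\mathcal A^c)\le Ce^{-cL}+Ce^{-a^2/32},\qquad
\E_\theta\big[|\hat\theta-\theta|^2\one_{\mathcal A}\big]\le \frac{CL^{2\ell-1}}{n}.
\]
For confidence $1-\delta$, take $L$ to be a large constant and apply Markov's inequality. For the risk bounds, take $L=\lceil C\log n\rceil$ and use that $\Theta$ is bounded.

(b) In the first $D$ uses, send $\sqrt P\,T(U_i)$, where $T$ has values in $[0,1]^D$ and $M_T$ is an immersion. This gives an $\hat M$ with mean squared error $O(1/n)$. In one more use, send $aW_i$, with $\ell=2d+1$, $M_{T'}$ an embedding and $L=\lceil C\log n\rceil$. Outside an event of probability $O(1/n)$, the counts are recovered and \eqref{eq:dec} holds.

(c) Send only the coarse layer from (b), with $L=\lceil n^{1/(2\ell)}\rceil$. Then $a^2\ge cL$, so the counts are recovered with probability at least $1-Ce^{-cL}$. Minimizing $|M_{T'}(\theta')-H/L|$ over $\theta'$ gives risk $O(1/L)$.
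\end{proof}

\emph{Shared randomness.} Take $s=d$, $T'=T_*$ and $T=AT_*$, suitably rescaled, where $A$ is a shared Gaussian matrix with $d$ rows. Choose $\ell$ large enough to pack $T'$. Fix the true $\theta$. With probability $1-\delta/2$, we have $\|A\|\le C_\delta$, and the derivative of $M_T$ at $\theta$ has least singular value at least $c_\delta$. These constants are uniform in $\theta$. On this event, \eqref{eq:sheet} holds for the true $\theta$ and all $\theta'$, with $x_0$ and $C$ depending on $\delta$ but not on $\theta$ or $A$. The proof of (a) then gives the root-$n$ rate.

\subsection{Exponential families and functionals}

\begin{lemma}\label{lem:span}
The coordinates of the scores at interior points and the log-likelihood ratios have the same closed linear span in $L^1(\mu)$. The map $\theta\mapsto S_\theta$ is continuous in $L^1(\mu)$.
\end{lemma}

\begin{proof}
The logarithm has bounded first and second derivatives on $[K^{-1/2},\infty)$. So (i) and (iii) imply that $\theta\mapsto2\log\sqrt{p_\theta}$ is a $C^1$ map into $L^1(\mu)$, with derivative $S_\theta$. Its derivatives are limits of difference quotients. Since $\Theta$ is connected, its increments are integrals of derivatives. Finally, interior points are dense.
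\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(d)]
Let $T$ list $F$ log-likelihood ratios that form a basis modulo constants. Condition (iii) gives $\mathbb P_{\theta'}(p_\theta>x)\le Kx^{-\kappa}$ and $p_\theta\ge1/K$. So $T$ has uniformly bounded moments, and Lemma~\ref{lem:trunc} applies.

By Lemma~\ref{lem:span}, $S_\theta=B_\theta(T-M_T(\theta))$ for a continuous matrix function $B_\theta$. Hence $B_\theta\,dM_T(\theta)=I_\theta$, and $M_T$ is an immersion. By Lemma~\ref{lem:trunc}, this also proves $D\le F$. If $M_T(\theta)=M_T(\theta')$, then $\log(p_\theta/p_{\theta'})$ has the same mean under both laws. Their symmetrized Kullback--Leibler divergence then vanishes, so $\theta=\theta'$. Thus $M_T$ is an embedding.

Sending $cT(U_i)$ gives the receiver $\hat M=\bar T+Z/(cn)$. The minimizer $\tilde\theta$ of $|M_T(\cdot)-\hat M|$ has risk $O(1/n)$. Put
\[
\hat\theta=\tilde\theta+I_{\tilde\theta}^{-1}B_{\tilde\theta}\big(\hat M-M_T(\tilde\theta)\big).
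\]
Write $\tilde\theta-\theta=v+O(|v|^2)$, where $v=O_{\mathbb P}(n^{-1/2})$ is tangent at $\theta$. By continuity,
\[
\hat\theta-\theta=v+I_\theta^{-1}B_\theta\big(\bar T-M_T(\theta)-dM_T(\theta)v\big)+o_{\mathbb P}(n^{-1/2}).
\]
The terms in $v$ cancel, which leaves \eqref{eq:eff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achf}]
Let $T$ list an orthonormal basis of the span of the influence functions. Integrating the derivative of $\psi$ along a segment gives
\[
|\psi(p)-\psi(p')|\le C|\E_pT-\E_{p'}T| .
\]
So $\psi$ is a bounded Lipschitz function of $\E_pT$, and this function extends to a bounded Lipschitz function on $\R^r$. It suffices to estimate $\E_pT$. Since $\E_p|T|^2\le3r/2$, sending $cT(U_i)$ gives risk $O(1/n)$ when $s\ge r$.

With one channel use, clip each coordinate of $T$ to $[-L^{1/4},L^{1/4}]$ and rescale it to $[0,1]$. Send the coarse layer with $\ell=r$ and $L=\lceil n^{1/(2r)}\rceil$. The squared bias and the variance are both $O(L^{-1/2})$, and decoding fails with probability at most $Ce^{-cL}$.
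\end{proof}

\section{Proofs of Lower Bounds}\label{sec:pl}

\subsection{Preliminaries}

For a positive definite matrix $A$, write
\[
|x|_A=(x^{\mathsf T}A^{-1}x)^{1/2}=\sup_{\xi\ne0}\frac{\xi\cdot x}{(\xi^{\mathsf T}A\xi)^{1/2}} .
\]
The symbol $\preceq$ denotes the positive semidefinite order. Esseen's inequality \cite[Lemma 7.17]{tv} states that any random vector $V$ in $\R^s$ satisfies
\[
\sup_y\Pr(|V-y|\le\lambda)\le C_{s,\lambda}\int_{|\xi|\le1}|\E e^{\mathrm i\xi\cdot V}|\,d\xi .
\]

\begin{lemma}\label{lem:ess}
Let $V$ be a sum of independent random vectors in $\R^s$, each supported in some ball of $|\cdot|_A$-radius $1$. Then
\[
\sup_y\Pr(|V-y|_A\le\lambda)\le C_{s,\lambda}\sqrt{\frac{\det A}{\det(A+\Cov V)}} .
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $A=I$. Let $V_i'$ be an independent copy of the summand $V_i$. For $|\xi|\le1$ we have $|\xi\cdot(V_i-V_i')|\le2$, and $\cos x\le1-x^2/3$ on $[-2,2]$. Therefore
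\[
|\E e^{\mathrm i\xi\cdot V_i}|^2=\E\cos\big(\xi\cdot(V_i-V_i')\big)\le1-\tfrac23\xi^{\mathsf T}(\Cov V_i)\xi .
\]
It follows that $|\E e^{\mathrm i\xi\cdot V}|\le e^{1/3}\exp(-\xi^{\mathsf T}(I+\Cov V)\xi/3)$ on the unit ball. Apply Esseen's inequality and integrate this bound over $\R^s$.
\end{proof}

\begin{lemma}\label{lem:mat}
Let $B=\sum_iB_i$, where the $B_i$ are independent random $s\times s$ matrices with $0\preceq B_i\preceq A$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
\[
A+B\succeq\frac{\varepsilon}{8s}(A+\E B).
\]
\end{lemma}

\begin{proof}
Let $\lambda=4s/\varepsilon$, $J=\lambda A+\E B$ and $\tilde B_i=J^{-1/2}B_iJ^{-1/2}$. Then $\|\tilde B_i\|\le1/\lambda$, so
\[
\E\Big\|\sum_i(\tilde B_i-\E\tilde B_i)\Big\|_{\mathrm F}^2\le\sum_i\E\tr\tilde B_i^2\le\frac1\lambda\tr(J^{-1}\E B)\le\frac s\lambda .
\]
With probability at least $1-\varepsilon$, the norm on the left is at most $1/2$. In that case $\lambda(A+B)\succeq\lambda A+B\succeq J/2\succeq(A+\E B)/2$.
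\end{proof}

\subsection{Proof of main lower bound}

We first find a scale $R$ at which the encoders have few outliers, and take $T$ to be their sum with the outliers removed. We then show that, along a direction in which $\E T$ is stationary, the receiver can distinguish only $O(R^s)$ alternatives. The segment $[0,\eta]$ will be long enough to contain many more.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $n$ is large. Constants depend only on $(s,K,\kappa)$ unless stated otherwise. We regard $\mu$ and $Q$ as laws of the pair $(U_i,\omega_i)$. Hypothesis (a) remains true for events that involve the seed, by Jensen's inequality.

\emph{Step 1: Choice of scale and of $T$.}
Let $\beta=(4s+8)/\kappa$ and $R_j=n^{c_0\beta^j}$ for $0\le j\le2s$, so that $R_{2s}=n^{1/4}$. Let $X_i'$ be an independent copy of $X_i$ under $\mu$, let $\Delta_i=X_i-X_i'$, and define
\[
\Sigma_j=R_j^2I+\sum_i\E_\mu\big[\Delta_i\Delta_i^{\mathsf T}\,\one\{|X_i|\le R_j,\ |X_i'|\le R_j\}\big].
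\]
Then $I\preceq\Sigma_0\preceq\dots\preceq\Sigma_{2s}\preceq CnI$. So some $j<2s$ has $\det\Sigma_{j+1}\le C\sqrt n\det\Sigma_j$. Fix this $j$ and put
\[
\Sigma=\Sigma_j,\qquad R=R_j,\qquad R_+=R_{j+1},\qquad
\eta=n^{-1/2}R_+^{\kappa/4}=n^{-1/2}R^{s+2}.
\]
Then $\eta\le n^{-7/16}$, and so $n\eta^4\to0$.

All eigenvalues of $\Sigma^{-1}\Sigma_{j+1}$ are at least $1$, so each is at most their product, which is at most $C\sqrt n$. Markov's inequality and $R_+^2\le\sqrt n$ give
\[
\sum_i\Pr\nolimits_\mu(|\Delta_i|_\Sigma>1)\le\tr(\Sigma^{-1}\Sigma_{j+1})+\frac{2Kn}{R_+^2}\le\frac{Cn}{R_+^2}.
\]
By fixing a suitable value $c_i$ of $X_i'$, we obtain events $G_i=\{|X_i-c_i|_\Sigma\le1\}$ with
\begin{equation}\label{eq:bad}
\sum_i\mu(G_i^c)\le Cn/R_+^2 .
\end{equation}
If $\mu(G_i)<1/2$, replace $G_i$ by the empty set. This at most doubles the left side of \eqref{eq:bad}. Below, terms that condition on an empty $G_i$ are taken to be zero. Let $a_i=\E_\mu[X_i\mid G_i]$, and define
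\[
T(u)=\sum_i\E\big[(X_i-a_i)\one_{G_i}\mid U_i=u\big].
\]
Then $|T|_\Sigma\le2n$. Neither $T$ nor $\eta$ depends on the family $(q_t)$.

\emph{Step 2: Confining the perturbation to the events $G_i$.}
Let $\bar S$ be $S\one\{|S|\le1/(16\eta)\}$ minus its $Q$-mean. By hypothesis (b),
\begin{equation}\label{eq:sbar}
|\bar S|\le\frac1{8\eta},\qquad\E_Q\bar S^4\le C,\qquad\E_Q(S-\bar S)^2\le C\eta^2,\qquad\E_Q|S-\bar S|\le C\eta^3 .
\end{equation}
Put
\[
w_i=Q(G_i),\qquad e_i=\E_Q[\bar S^2\one_{G_i^c}],\qquad S_i=(\bar S-\E_Q[\bar S\mid G_i])\one_{G_i}.
\]
Then $\E_QS_i=0$, $\eta|S_i|\le1/4$ and $\E_QS_i^4\le C$. If $G_i$ is nonempty, then $w_i\ge1/(2K)$. Since $\bar S$ is centered,
\begin{equation}\label{eq:cent}
|\E_Q[\bar S\one_{G_i}]|=|\E_Q[\bar S\one_{G_i^c}]|\le\sqrt{e_i},
\end{equation}
and hence $\E_Q(\bar S-S_i)^2\le Ce_i$. Cauchy--Schwarz and hypothesis (a) give $e_i\le C\mu(G_i^c)^{\kappa/2}$. By concavity and \eqref{eq:bad},
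\begin{equation}\label{eq:ei}
\eta^2\sum_ie_i\le C\eta^2nR_+^{-\kappa}=CR_+^{-\kappa/2}\to0 .
\end{equation}

Define probability measures $Q_{i,t}=(1+tS_i)Q$. We have $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1/4$. Together with hypothesis (b) and the bounds above, this shows that the squared Hellinger distance between $q_t\mu$ and $Q_{i,t}$ is at most $C(\eta^4+\eta^2e_i)$. The sum of these bounds over $i$ tends to zero. So the two product laws are $o(1)$ apart in total variation, uniformly in $t$. From now on, node $i$ draws its input from $Q_{i,t}$.

\emph{Step 3: Three kinds of node.}
Let $\nu_i$ be $\mu$ conditioned on $\{|X_i|\le R\}$. This event has $\mu$-probability at least $1-K/R^2\ge1/2$. With $\alpha=1/(4K)$, we therefore have $\alpha\nu_i\le Q/2$. Put $Q_i'=Q-\alpha\nu_i$ and decompose
\[
Q_{i,t}=\alpha\nu_i+\one_{G_i}(Q_i'+tS_iQ)+\one_{G_i^c}Q_i' .
\]
The three terms are nonnegative measures whose masses do not depend on $t$. Generate each input by first choosing a term according to its mass. Call the node a \emph{noise} node, a \emph{signal} node or an \emph{outlier}, respectively, and let $\mathcal N$ and $\mathcal S$ be the sets of noise and signal nodes. The probability that $i\in\mathcal S$ is $\pi_i=Q_i'(G_i)\in[w_i/2,w_i]$.

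Give the receiver all the labels and the inputs of the outliers. This side information is independent of $t$. Given it, observing $Y$ amounts to observing $N+V$, where
\[
N=Z+\sum_{i\in\mathcal N}X_i,\qquad V=\sum_{i\in\mathcal S}X_i .
\]
Given also $t$, these two vectors are independent, and the law of $N$ does not depend on $t$.

Let $\bar x_i$ and $\Gamma_i$ be the mean and covariance of $X_i$ under $Q(\cdot\mid G_i)$. The definition of $G_i$ gives $\Gamma_i\preceq\Sigma$. The law of a signal node has density between $1/4$ and $5/2$ with respect to $Q(\cdot\mid G_i)$. Since a variance is the minimum of $\E(X-x)^2$ over $x$, it follows that for every $t$,
\begin{equation}\label{eq:covV}
\frac14\sum_{i\in\mathcal S}\Gamma_i\preceq\Cov_tV\preceq\frac52\sum_{i\in\mathcal S}\Gamma_i .
\end{equation}
Moreover,
\[
\E_tV=\E_0V+tb,\qquad\text{where}\quad b=\sum_{i\in\mathcal S}\frac{b_i}{\pi_i},\qquad
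b_i=\E_Q[X_iS_i]=\E_Q[(X_i-\bar x_i)\one_{G_i}\bar S].
\]

\emph{Step 4: The mean of $V$ hardly moves.}
Let $\Gamma=\Sigma+\sum_iw_i\Gamma_i$. We claim that, averaging over the labels,
\begin{equation}\label{eq:drift}
\E|\eta b|_\Gamma^2\le C .
\end{equation}
By Cauchy--Schwarz, $(\xi\cdot b_i)^2\le Cw_i\,\xi^{\mathsf T}\Gamma_i\xi$. Also $\pi_i\ge1/(4K)$ when $G_i$ is nonempty. The labels are independent, so $\Cov b\preceq C\Gamma$. For the mean of $b$, the definition of $T$ gives
\begin{equation}\label{eq:meanb}
\E b=\sum_ib_i=\E_Q[T\bar S]+\sum_i(a_i-\bar x_i)\,\E_Q[\bar S\one_{G_i}].
\end{equation}
By hypothesis (c), the first term equals $\E_Q[T(\bar S-S)]$. By \eqref{eq:sbar} and $\Gamma\succeq\Sigma$, its $\Gamma$-norm is at most $Cn\eta^3$. For the second term, Jensen's inequality and $\mu\le KQ$ give
\[
\big(\xi\cdot(a_i-\bar x_i)\big)^2\le\E_\mu\big[(\xi\cdot(X_i-\bar x_i))^2\mid G_i\big]\le2Kw_i\,\xi^{\mathsf T}\Gamma_i\xi .
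\]
By \eqref{eq:cent} and Cauchy--Schwarz over $i$, the second term of \eqref{eq:meanb} has $\Gamma$-norm at most $(2K\sum_ie_i)^{1/2}$. After multiplication by $\eta$, both bounds tend to zero, by $n\eta^4\to0$ and \eqref{eq:ei}. This proves \eqref{eq:drift}.

\emph{Step 5: Typical labels.}
Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$. Let $\Lambda_i\preceq R^2I$ be the covariance of $X_i$ under $\nu_i$. The $i$th summand in the definition of $\Sigma$ equals $2\mu(|X_i|\le R)^2\Lambda_i$, which lies between $\Lambda_i/2$ and $2\Lambda_i$. In particular, $\Cov N\preceq2\Sigma$ for every choice of labels. With probability at least $1-4\varepsilon$, the labels satisfy
\begin{equation}\label{eq:typ}
R^2I+\sum_{i\in\mathcal N}\Lambda_i\succeq c\Sigma,\qquad
\Sigma+\sum_{i\in\mathcal S}\Gamma_i\succeq c\Gamma,\qquad
\sum_{i\in\mathcal S}\Gamma_i\preceq C\Gamma,\qquad
|\eta b|_\Gamma\le C .
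\end{equation}
The first two bounds follow from Lemma~\ref{lem:mat}, with $A=R^2I$ and $A=\Sigma$. The last two follow from Markov's inequality, applied to $\tr(\Gamma^{-1}\sum_{i\in\mathcal S}\Gamma_i)$ and to \eqref{eq:drift}. Condition on side information for which \eqref{eq:typ} holds.

\emph{Step 6: Counting distinguishable alternatives.}
Let
\[
\mathcal E=\{y:\ |y-\E N-\E_0V|_\Gamma\le\lambda\}.
\]
By \eqref{eq:covV}, \eqref{eq:typ} and Chebyshev's inequality, we can choose the constant $\lambda$ so that, for every $t\in[0,\eta]$,
\begin{equation}\label{eq:loc}
\Pr\nolimits_t\big(|N-\E N|_\Sigma\le\lambda,\ N+V\in\mathcal E\big)\ge1-\varepsilon .
\end{equation}
The ellipsoid $\mathcal E$ does not depend on $t$, and its volume is at most $C\sqrt{\det\Gamma}$.

Cover $\R^s$ by a grid of unit balls and sum the Gaussian density over them. This shows that the density $p_N$ of $N$ is at most $C\sup_y\Pr(|\sum_{i\in\mathcal N}X_i-y|\le1)$. Lemma~\ref{lem:ess} with $A=R^2I$, together with \eqref{eq:typ}, then gives
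\[
\sup_y p_N(y)\le\frac{CR^s}{\sqrt{\det\Sigma}} .
\]
Lemma~\ref{lem:ess} with $A=\Sigma$, together with \eqref{eq:covV} and \eqref{eq:typ}, gives
\[
\sup_y\Pr\nolimits_t(|V-y|_\Sigma\le\lambda)\le C\sqrt{\frac{\det\Sigma}{\det\Gamma}} .
\]
Therefore the law of $N+V$, restricted to the event $|N-\E N|_\Sigma\le\lambda$, has density
\begin{equation}\label{eq:dens}
\E_t\big[p_N(y-V)\,\one\{|y-V-\E N|_\Sigma\le\lambda\}\big]\le\frac{CR^s}{\sqrt{\det\Gamma}}
\end{equation}
for all $y$ and $t$.

For each $y$, the values of $t$ within $n^{-1/2+c_0}\le n^{-1/2}R$ of the receiver's estimate have prior probability at most $2n^{-1/2}R/\eta=2R^{-s-1}$. Integrate \eqref{eq:dens} over these $t$ and over $y\in\mathcal E$, and use \eqref{eq:loc}. The conditional probability of success is at most $\varepsilon+C/R$.

Allowing for Steps 2 and 5, the overall probability of success is at most $5\varepsilon+C_\varepsilon n^{-c_0}+o(1)$. This bound is uniform over $\mu$, the encoders, the family and the estimator. Since $\varepsilon$ was arbitrary, the theorem follows.
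\end{proof}

\subsection{Parametric models}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
By (iii), $\E_\mu|X_i|^2\le KsP$. Apply Theorem~\ref{thm:main}, with a suitably enlarged $K$, to obtain $T$ and $\eta$. Since $s<D$, the map $M_T$ is not an immersion. So there are $\theta$ and a unit tangent vector $v$ with $\E_\theta[T(v\cdot S_\theta)]=0$.

After replacing $v$ by $-v$ if necessary, there is a curve $\theta_t\in\Theta$, $0\le t\le t_0$, that starts at $\theta$ with velocity $v$. We may take it to be a straight line in one of finitely many charts. Then $t_0$ and the bound on its acceleration do not depend on $(\theta,v)$. By regularity, $q_t=p_{\theta_t}$ and $S=v\cdot S_\theta$ satisfy hypotheses (a)--(c).

For large $n$, we have $|\theta_t-\theta_{t'}|\ge|t-t'|/2$ on $[0,\eta]$. Let $\hat t$ minimize $|\hat\theta-\theta_t|$ over this interval. Then $|\hat t-t|\le4|\hat\theta-\theta_t|$, and the claim follows from Theorem~\ref{thm:main}.
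\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Suppose that $s<F$ and that \eqref{eq:eff} holds. By Lemma~\ref{lem:span}, we can choose interior points $\theta_1,\dots,\theta_{s+1}$, not necessarily distinct, and a coordinate $\varphi_a$ of each $I_{\theta_a}^{-1}S_{\theta_a}$, so that the $\varphi_a$ are linearly independent modulo constants. The vector $\varphi=(\varphi_a)$ lies in $L^4(\mu)$ and has positive definite covariance under $\mu$.

Let $\nu_i$ be $\mu$ conditioned on $\{|X_i|\le R,\ |\varphi(U_i)|\le R\}$. The complement of this event has probability at most $C/R^2$. So for a large constant $R$, we have $\nu_i\le2\mu$ and $\Cov_{\nu_i}\varphi\succeq cI$ for all $i$ and $n$. With $\alpha=1/(4K)$, write
\[
\mathbb P_{\theta_a}=\alpha\nu_i+(1-\alpha)\rho_{i,a}
\]
for probability measures $\rho_{i,a}$.

We couple the $s+1$ experiments. Put each node in a set $\mathcal L$ independently with probability $\alpha$. The nodes in $\mathcal L$ draw inputs from $\nu_i$. These inputs and $Z$ are common to all the experiments. In experiment $a$, the other nodes draw independent inputs from $\rho_{i,a}$. Define
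\[
V=\sum_{i\in\mathcal L}X_i,\qquad W=\sum_{i\in\mathcal L}\varphi(U_i)\in\R^{s+1}.
\]
Apply \eqref{eq:eff} in each experiment, and subtract the terms of the nodes outside $\mathcal L$. This gives
\begin{equation}\label{eq:recover}
W=g(V+Z)+o_{\mathbb P}(\sqrt n),
\end{equation}
where the function $g$ is determined by $\mathcal L$ and the inputs outside $\mathcal L$.

Condition on these data. With probability tending to one, $|\mathcal L|\ge\alpha n/2$. Since $V$ has only $s$ coordinates, there is a unit vector $\xi\in\R^{s+1}$ with $\Cov(V,\xi\cdot W)=0$. The vector $(V,\xi\cdot W)$ is a sum of independent vectors of norm at most $2R$. Its covariance is block diagonal, with blocks $\Gamma=\Cov V$ and a scalar that is at least $cn$. By Lemma~\ref{lem:ess}, it gives every unit ball probability at most $C(n\det(I+\Gamma))^{-1/2}$.

By Chebyshev's inequality, $V+Z$ lies with probability at least $1/2$ in an ellipsoid $\mathcal E$ of volume $C\sqrt{\det(I+\Gamma)}$. Let $p_Z$ be the density of $Z$. Covering by unit balls as before, we get for every $\delta>0$
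\begin{align*}
\Pr\big(|W-g(V+Z)|\le\delta\sqrt n\big)
&\le\frac12+\int_{\mathcal E}\E\big[p_Z(y-V)\,\one\{|\xi\cdot W-\xi\cdot g(y)|\le\delta\sqrt n\}\big]\,dy\\
&\le\frac12+C\,\frac{1+\delta\sqrt n}{\sqrt n}.
\end{align*}
For small $\delta$, this contradicts \eqref{eq:recover}.
\end{proof}

\subsection{Functionals}\label{sec:pf}

\begin{proof}[Proof of Theorem~\ref{thm:lowf}]
For a finite $k\le r$, choose densities $p_1,\dots,p_k\in\mathcal P$ and coordinates $\psi_1,\dots,\psi_k$ of $\psi$, with repetitions allowed, such that the influence functions $\varphi_a$ of $\psi_a$ at $p_a$ are linearly independent. Since $\mathcal G$ is dense, there are $g_1,\dots,g_k\in\mathcal G$ with $\int\varphi_ag_b\,d\mu=\one\{a=b\}$. Write $g=(g_1,\dots,g_k)$. For small $h\in\R^k$, define $\Psi(h)\in\R^k$ by
\[
\Psi_a(h)=\psi_a(p_a+h\cdot g).
\]
The map $\Psi$ is $C^1$, and its derivative at $0$ is the identity.

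(a) Take $k=s+1$, and obtain $T$ and $\eta$ from Theorem~\ref{thm:main} with $\kappa=1$. There is a unit vector $v\in\R^{s+1}$ with $\int T\,(v\cdot g)\,d\mu=0$. Choose $a$ with $|v_a|\ge k^{-1/2}$. For any $|h|\le\eta$, the family
\begin{equation}\label{eq:seg}
q_t=p_a+(h+tv)\cdot g,\qquad S=(v\cdot g)/q_0
\end{equation}
satisfies hypotheses (a)--(c) with uniform constants. For large $n$, the derivative of $t\mapsto\psi_a(q_t)$ has absolute value at least $k^{-1/2}/2$ on $[0,\eta]$. So an estimate of $\psi(q_t)$ yields an estimate of $t$ whose error is larger by at most a constant factor. Taking $h=0$ proves the claim for any $c<c_0$.

(b) Let $k$ be arbitrary. Let $h$ be uniform on a fixed closed ball about $0$, small enough that $\Psi$ is bi-Lipschitz on it, $\|h\cdot g\|_\infty\le1/4$, and every $p_a+h\cdot g$ lies in $\mathcal P$. Write
\[
p_a+h\cdot g=\frac14(1+4h\cdot g)+\frac34\cdot\frac{4p_a-1}3 .
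\]
Put each node in $\mathcal L$ with probability $1/4$, and let the nodes in $\mathcal L$ draw samples from $1+4h\cdot g$. Let $Y_0=Z+\sum_{i\in\mathcal L}X_i$.

The second mixture component does not depend on $h$. So from $(\mathcal L,Y_0)$ one can simulate the other nodes and produce the channel output under $p_a+h\cdot g$, for each $a$. A scheme with worst-case risk $\rho$ therefore gives an estimate of $\Psi(h)$, and hence of $h$, with mean squared error at most $C\rho$. The Shannon lower bound and the Gaussian maximum-entropy bound give
\[
\frac k2\log\frac1\rho-C\le I(h;Y_0\mid\mathcal L)\le\frac s2\log(1+2n^2P).
\]
Here we used $1+4h\cdot g\le2$ and the power constraint under $\mu$. Thus $\mathcal R_n(s)\ge c_kn^{-2s/k}$ for every $k$.
\end{proof}

\emph{Shared randomness.} In part (a), use the following prior, which does not depend on the scheme. Choose $a$ uniformly, choose $\eta$ uniformly among its $2s$ possible values, and choose $h'$ uniformly in the ball of radius $\eta$. The density is $p_a+h'\cdot g$. For any given scheme, $a$ and $\eta$ match those in the proof with probability $1/(2sk)$. A fixed fraction of the ball is a cylinder made of segments of length $\eta$ parallel to $v$, and each such segment has the form \eqref{eq:seg}. So every scheme has error above $n^{-1/2+c}$ with probability bounded away from zero under this prior. The same then holds for any random choice of scheme.

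\subsection{Specific problem instances}\label{sec:inst}

Always $D\ge\Imm(\Theta)$, since a $C^1$ immersion can be smoothed. Equality holds if every polynomial in $\theta$ is the moment map of a statistic with uniformly bounded fourth moments. Indeed, polynomials are dense in $C^1(\Theta)$, Lemma~\ref{lem:trunc} applies, and immersions form an open set. In both Gaussian models below, conditions (i) and (ii) follow by differentiating the density.

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $B=\max_\Theta|\theta|$, and let $\mu$ have Lebesgue density proportional to $e^{-(|u|+B)^2/2}$. Then $c\le p_\theta(u)\le Ce^{2B|u|}$, which gives (iii). The multivariate Hermite polynomials satisfy $\E_\theta\mathrm{He}_\gamma(U)=\theta^\gamma$, so $D=\Imm(\Theta)$. Up to constants, the log-likelihood ratios are $(\theta-\theta')\cdot u$, which gives $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
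The parameter space is diffeomorphic to $\mathbb{RP}^{k-1}$. With $\mu=\mathcal N(0,I_k)$,
\[
p_\theta(u)=(1+\lambda)^{-1/2}\exp\Big(\frac{\lambda\,u^{\mathsf T}\theta u}{2(1+\lambda)}\Big).
\]
This is bounded below, and it is bounded in $L^b(\mu)$ for $1<b<1+1/\lambda$. So (iii) holds.

Write $U=\sqrt\lambda\,\zeta v+U^0$, with $\zeta\sim\mathcal N(0,1)$ and $U^0\sim\mu$ independent. Then
\[
\E_\theta\mathrm{He}_\gamma(U)=\lambda^{|\gamma|/2}\,\E[\zeta^{|\gamma|}]\,v^\gamma .
\]
Hence every even polynomial in $v$, and so every polynomial in $\theta$, is the moment map of a polynomial statistic. This gives $D$. The differences $\theta-\theta'$ span the traceless symmetric matrices, which gives $F$.

The numerical values follow from classical results.
\begin{itemize}
\item Every closed $d$-manifold with $d\ge2$ immerses in $\R^{2d-1}$ \cite{whitney}. If $d$ is a power of two, $\mathbb{RP}^d$ does not immerse in $\R^{2d-2}$ \cite[Theorem 4.8]{ms}.
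\item A parallelizable $d$-manifold, such as $\mathbb{RP}^7$, immerses in $\R^{d+1}$ \cite{hirsch}. No closed $d$-manifold immerses in $\R^d$.
\item If $j$ has $w$ ones in its binary expansion, then $\mathbb{RP}^{2(j+w-1)}$ does not immerse in $\R^{4j-2w}$ \cite{davis}. Since $\Imm(\mathbb{RP}^d)$ is nondecreasing in $d$, this gives $\Imm(\mathbb{RP}^d)\ge2d-O(\log d)$. \qedhere
\end{itemize}
\end{proof}

The remaining entries of Table~\ref{tab} are obtained as follows.

\emph{Cauchy location.} Take $\mu$ to be the standard Cauchy law. The $p_\theta$ are bounded above and below and the scores are bounded, so the model is regular. The statistic $\one\{u>0\}$ gives $D=1$. The functions $\log(1+(u-\theta)^2)$ have distinct complex singularities, so $F=\infty$.

\emph{Distribution on $k$ symbols.} With $\mu$ uniform, the influence functions are the centered indicators of the symbols. Thus $r=k-1$.

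\emph{Least squares.} Let $\mu$ be uniform on pairs $(x,y)\in[-1,1]^k\times[-1,1]$, let $\mathcal G$ consist of all bounded mean-zero functions, and let $\psi(p)=(\E_pxx^{\mathsf T})^{-1}\E_pxy$. Up to centering,
\[
\varphi_p=(\E_pxx^{\mathsf T})^{-1}x\,\big(y-x^{\mathsf T}\psi(p)\big).
\]
The densities $1+y\,(b\cdot x)$ have $\psi=b/3$, so the range of $\psi$ contains a neighborhood of $0$. Modulo constants, the span is therefore that of the monomials $x_jy$ and $x_jx_l$. Thus $r=k+k(k+1)/2=k(k+3)/2$.

\emph{Median.} Let $\mu$ be uniform on $[0,1]$, and let $\mathcal G$ consist of the continuous mean-zero functions. If $p$ has median $z$, then $\varphi_p(u)=(z-\one\{u\le z\})/p(z)$. Since $z$ ranges over an interval, $r=\infty$.

\section{Conclusions}\label{sec:conc}

We found the exact number of uses of a Gaussian MAC needed to match centralized estimation. It is the immersion dimension of the model for the root-$n$ rate, the exponential order for efficiency, and the rank of the influence functions for a smooth functional. For the Gaussian mean in a ball, the first two equal the number of parameters. For principal components, least squares and the median, the number of parameters does not determine the bandwidth.

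Some questions remain open. The results are asymptotic in $n$ for a fixed problem. The exponent $c_0$ is very small, and we have not determined the best rate below the threshold. The root-$n$ threshold is exact at fixed confidence, but for mean squared error $O(1/n)$ with no logarithm we show only that the threshold is $D$ or $D+1$. Finally, the hybrid scheme relies on private randomness and on rare large amplitudes. Under a peak power constraint our lower bounds still apply, and it would be interesting to know whether embeddings then take the place of immersions.

\end{document}
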